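# Universality of a class of unbiased estimators for functionals of the invariant law of a diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary reversible diffusion in $\mathbb R^d$ with unknown drift is observed on a finite time interval. For $d=1$, its invariant distribution function has a known class of unbiased estimators, each the sum of a stochastic integral and a time integral. We prove that estimators of this form are universal. If a polynomial functional of the invariant law has any integrable unbiased estimator, then it is linear and has an unbiased estimator of this form. At a prescribed drift, the replacement increases the mean absolute error by at most an absolute constant factor. As a consequence, the integral of the invariant density against a measure is estimable without bias exactly when the measure charges no polar set. In particular, the density at a point is estimable only in dimension one.

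## 1 Introduction

We study unbiased estimation of a functional of the invariant density $f$ of a stationary diffusion from the trajectory $X^T=\{X_t:0\le t\le T\}$. In dimension one, the empirical distribution function is unbiased and asymptotically efficient (Kutoyants, 1997). Kutoyants (2004) introduced other unbiased estimators of the distribution function, of the form

$$\tilde\vartheta_T=\frac1T\int_0^T R(X_t)\cdot dX_t+\frac1T\int_0^T N(X_t)\,dt, \tag{1}$$

and Negri (2006) proved their efficiency for the integrated mean square error. Other choices of $R$ and $N$ estimate other functionals, among them the value $f(x)$. This suggests a converse question. *Can an arbitrary function of the trajectory estimate a functional of the invariant law that no estimator (1) can?*

For independent observations, estimability is a classical subject. Halmos (1946) related the degree of a polynomial functional to the number of observations it requires. Rosenblatt (1956) showed that a density has no unbiased estimator, and Bickel and Lehmann (1969) treated general convex families. The laws of a diffusion do not form a convex family, and Rosenblatt's conclusion fails for scalar diffusions because of local time (Kutoyants, 1998; Bosq and Davydov, 1999).

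The later work on diffusions that we know is asymptotic or constructive. Van der Vaart and van Zanten (2005) studied local times integrated against measures. Dalalyan and Reiss (2007) obtained rates for kernel estimators in higher dimension, and Giordano and Ray (2025) developed semiparametric inference for reversible diffusions. General impossibility results based on information inequalities (see Liu and Brown, 1993) need some control of the estimator beyond integrability.

Here we answer the question in the negative for all polynomial functionals, in every dimension, assuming only that the estimator has an expectation. Two consequences are that estimability does not depend on $T$, and that every estimable polynomial functional has a strongly consistent unbiased estimator.

The proof continues the likelihood to complex parameters, as one does to prove completeness of exponential families. Its main step writes a perturbation of $f$ as a sum of imaginary parts of complex densities. Their likelihoods are uniformly bounded, and at most four of them contribute on any trajectory. We borrow the link between form-bounded potentials and positive supersolutions from the theory of Schrödinger operators (the Allegretto–Piepenbrink principle; see Maz'ya and Verbitsky, 1995, for form-boundedness). The last step is modelled on $H^1$–BMO duality.

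Section 2 describes the model. Section 3 proves two necessary conditions for estimability. Section 4 shows that they produce an estimator (1), and Section 5 gives examples.

## 2 Preliminaries

Let $X$ solve

$$dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t$$

in $\mathbb R^d$. The matrix $\sigma$ is known, invertible and $C^\infty$, and $a=\sigma\sigma^\top$. The unknown drift has the form $S_f=(2f)^{-1}\operatorname{div}(af)$ for a positive $C^\infty$ probability density $f$. For $d=1$, every ergodic diffusion with smooth coefficients is of this form. We fix one density $f_*$, with drift $S_*$, and assume throughout the following condition.

$\mathcal G$. *For some $A$, both $y\cdot S_*(y)$ and $\operatorname{tr}a(y)$ are at most $A(1+|y|^2)$.*

Write $\mu(v)=\int vf_*\,dy$. Let $\mathcal A$ be the algebra of real $C^\infty$ functions with compactly supported gradient; each has compact range. Put

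$$\mathcal F=\{vf_*:\ v\in\mathcal A,\ v>0,\ \mu(v)=1\},\qquad V_\delta=\{f\in\mathcal F:\ \sup|S_f-S_*|<\delta\}.$$

Thus $\mathcal F$ corresponds to the drifts that agree with $S_*$ outside a compact set. For $f\in\mathcal F$ the diffusion does not explode, and it is reversible and ergodic with invariant density $f$. We write $\mathbf P_f,\mathbf E_f$ for the stationary process and omit the index when $f=f_*$.

A real measurable function $U$ of the observations is *unbiased* for $\vartheta$ on $V\subset\mathcal F$ if $\mathbf E_f|U|<\infty$ and $\mathbf E_fU=\vartheta(f)$ for all $f\in V$. Our necessary conditions use only $V_\delta$, so they hold in every larger model.

**Definition 1.** A functional $\vartheta$ on $\mathcal F$ is a *polynomial of degree at most $m$* if $\vartheta(vf_*)=Q(v,\dots,v)$ for an $m$-linear form $Q$ on $\mathcal A$. If $m=1$ we call $\vartheta$ *linear* and denote the form by $\Lambda$.

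No continuity of $Q$ is assumed. Since $\mu(v)=1$, terms of lower degree are included.

Let $L$ be the generator for $f_*$ and let $Du=\sigma^\top\nabla u$, so that $\mu(\varphi Lu)=-\frac12\mu(D\varphi\cdot Du)$ on $\mathcal A$. Let $H\subset H^1_{\rm loc}$ be the completion of $\mathcal A$ for the norm

$$\|u\|_H^2=\mu(u^2+|Du|^2).$$

For $u\in H$ put

$$[u]^2=\sup_{0\ne\varphi\in\mathcal A}\frac{\mu(|Du|^2\varphi^2)}{\|\varphi\|_H^2},\qquad \|u\|_B=\max(\|u\|_\infty,[u]).$$

By Fatou's lemma, the supremum is the same over $\varphi\in H$. The norm $\|\cdot\|_B$ is finite on $\mathcal A$, and $\varphi=1$ gives $\|u\|_H^2\le2\|u\|_B^2$.

Applying a fixed smooth cut-off to $j^{-1}\log(1+|y|^2)$ gives functions $\zeta_j\in C_c^\infty$, with $0\le\zeta_j\le1$, equal to $1$ on balls that exhaust $\mathbb R^d$. By $\mathcal G$,

$$\|D\zeta_j\|_\infty\to0,\qquad \|1-\zeta_j\|_H\to0 .$$

The time change $t\mapsto Tt$ replaces $(S,\sigma)$ by $(TS,\sqrt T\sigma)$, and the two norms by equivalent ones. We may therefore take $T=1$ in the proofs. The letters $c,C$ denote positive absolute constants, independent of $d,T,\delta,\sigma$ and $f_*$.

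Itô's formula, applied to $X$ and to its time reversal, gives the decomposition of Lyons and Zheng (1988):

$$\varphi(X_t)-\varphi(X_0)=\tfrac12M_t-\tfrac12(\hat M_1-\hat M_{1-t}),$$

where $M,\hat M$ are martingales with $\mathbf EM_1^2=\mathbf E\hat M_1^2=\mu(|D\varphi|^2)$. Doob's inequality then yields

$$\mathbf E\sup_{t\le1}\varphi(X_t)^2\le C\|\varphi\|_H^2,\qquad\varphi\in\mathcal A. \tag{2}$$

Finally, for $w\in\mathcal A_{\mathbb C}=\mathcal A+i\mathcal A$ define, with the bilinear dot product,

$$Z(w)=\exp\Big\{\frac{w(X_0)+w(X_T)}2-\int_0^T\Big(\frac12Lw+\frac18Dw\cdot Dw\Big)(X_t)\,dt\Big\}. \tag{3}$$

This is a bounded function of the trajectory. By Itô's formula, $\mathbf P$-almost surely,

$$Z(w)=\exp\Big\{w(X_0)+\frac12\int_0^TDw(X_t)\cdot dW_t-\frac18\int_0^T(Dw\cdot Dw)(X_t)\,dt\Big\}. \tag{4}$$

For real $w$ and $f=e^wf_*/\mu(e^w)$ we have $S_f=S_*+\frac12a\nabla w$. Girsanov's theorem therefore gives $d\mathbf P_f/d\mathbf P=Z(w)/\mu(e^w)$ on $[0,T]$.

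## 3 The bounds on estimable functionals

We first extend the unbiasedness equation to complex densities. Put $q(v)=Q(v,\dots,v)$, with $Q$ extended to $\mathcal A_{\mathbb C}$ by complex multilinearity.

**Lemma 1.** *Let $\vartheta$ be given by an $m$-linear form. Let $U$ be a function of $n\le m$ independent trajectories that is unbiased for $\vartheta$ on $V_\delta$. Then for every $w\in\mathcal A_{\mathbb C}$,*

$$q(e^w)=\mu(e^w)^{m-n}\,\mathbf E\big[U\,Z^{(1)}(w)\cdots Z^{(n)}(w)\big], \tag{5}$$

*where $Z^{(j)}$ is computed on the $j$th trajectory.*

*Proof.* For real $w$ with $\sup|a\nabla w|<2\delta$, this is the unbiasedness of $U$.

Let $\|\operatorname{Im}w\|_\infty<\pi/2$ and write $e^w=v_1+iv_2$, so that $v_1>0$. Consider

$$w_z=\log\big(1+z_1(v_1-1)+z_2v_2\big)$$

on the set of $z\in\mathbb C^2$ for which the argument of the logarithm has positive real part everywhere. This set is open and convex, and contains $(0,0)$ and $(1,i)$. At $w_z$, the left side of (5) is a polynomial in $z$. The right side is holomorphic, because $U$ is integrable and $Z(w_z)$ is holomorphic in $z$ and bounded, locally uniformly in $z$. The two sides agree for small real $z$. Hence they agree at $(1,i)$, where $w_z=w$.

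Now suppose that (5) holds whenever $\|\operatorname{Im}w\|_\infty<\tau$. If $\|\operatorname{Im}w\|_\infty<\tau+\pi/2$, write $w=w'+w''$ with $\|\operatorname{Im}w'\|_\infty<\tau$ and $\|\operatorname{Im}w''\|_\infty<\pi/2$. Analytic continuation along $w'+\log(1+z(e^{w''}-1))$, from a neighbourhood of $z=0$ to $z=1$, gives (5) at $w$. Induction completes the proof. ∎

**Theorem 1.** *If a polynomial functional has an unbiased estimator on $V_\delta$ based on $n$ independent trajectories, then its degree is at most $n$.*

*Proof.* Suppose it is given by an $m$-linear form with $m>n$. Take a nonconstant $u\in\mathcal A$. The function $z\mapsto\mu(e^{zu})$ is entire of exponential type, and its logarithm is strictly convex on $\mathbb R$. By Hadamard's factorization theorem it has a zero $z_0$. Put $v_0=e^{z_0u}$.

Let $v\in\mathcal A$ satisfy $\mu(v)=0$. For small $z$, the function $v_0+zv$ has a logarithm in $\mathcal A_{\mathbb C}$, so (5) gives $q(v_0+zv)=0$. The coefficient of $z^m$ shows that $q(v)=0$.

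Consequently $q(v)=q(v)-q(v-\mu(v))$ for every $v\in\mathcal A$. On expansion, the right side is $\mu(v)Q'(v,\dots,v)$ for an $(m-1)$-linear form $Q'$. So the degree is at most $m-1$, and we repeat the argument until it is at most $n$. ∎

For one trajectory, only linear functionals remain. To bound them we need a supersolution that is superharmonic just below each dyadic level. Fix a smooth $\beta:\mathbb R\to[0,1]$ such that $\beta=1$ on $(-\infty,\frac32]$ and, for every integer $k\ge1$,

$$\beta=0\ \text{ on }[\tfrac78\,2^k,\,2^k],\qquad \beta=1\ \text{ on }[\tfrac54\,2^k,\,\tfrac32\,2^k].$$

**Lemma 2.** *There is an absolute constant $\kappa>0$ with the following property. For each $u\in\mathcal A$ with $\|u\|_B=1$ there is $g\in\mathcal A$ such that*

$$g\ge1,\qquad Lg\le\big(\beta(g)-\kappa|Du|^2\big)g,\qquad\|g-1\|_H\le C\|u\|_H. \tag{6}$$

*Proof.* Let $\Gamma(s)=\int_1^s(t-1)\beta(t)\,dt$. For some absolute $\kappa\in(0,\frac18]$,

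$$2\kappa(s-1)^2\le\Gamma(s)\le\tfrac12(s-1)^2,$$

with equality on the right for $s\le1$. For $g\in H$ put

$$J(g)=\mu\Big(\frac14|Dg|^2+\Gamma(g)-\frac\kappa2|Du|^2g^2\Big).$$

Since $g^2\le2+2(g-1)^2$ and $[u]\le1$,

$$\kappa\big(\|g-1\|_H^2-\|u\|_H^2\big)\le J(g)\le\tfrac12\|g-1\|_H^2. \tag{7}$$

Let $M\ge2$ be a power of two, to be chosen below. Take $j$ with $M\|1-\zeta_j\|_H\le\|u\|_H$. Let $\Omega$ be an open ball containing $\operatorname{supp}\zeta_j$ and the closed unit neighbourhood of $\operatorname{supp}Du$.

By (7) and Rellich's theorem, $J$ has a minimizer $g$ in $M+H_0^1(\Omega)$. Replacing $g$ by $\max(|g|,1)$ does not increase $J$, so we may assume $g\ge1$. Comparison with $M-(M-1)\zeta_j$ in (7) gives $\|g-1\|_H\le C\|u\|_H$. The Euler equation is

$$Lg=(g-1)\beta(g)-\kappa|Du|^2g\quad\text{in }\Omega. \tag{8}$$

Thus $Lg=\gamma g$ with $|\gamma|\le1+\|Du\|_\infty^2$. By elliptic regularity, $g$ is smooth in $\Omega$ and continuous up to the boundary. Interior estimates bound its supremum on $\operatorname{supp}Du$ in terms of its $L^2$ norm on the unit neighbourhood of that set (Gilbarg and Trudinger, 2001, Theorem 8.17). Since $\mu(g^2)\le C$, we get $g\le M_0$ on $\operatorname{supp}Du$, where $M_0$ depends on $u,\sigma,f_*$ but not on $M$ or $\Omega$. Choose $M$ with $\frac78M>M_0$.

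Let $\Phi$ be smooth, concave and nondecreasing, equal to the identity below $\frac78M$ and constant above $\frac{15}{16}M$. Then $\Phi(g)\in\mathcal A$, and it satisfies the first and third conditions in (6). On the open set $\{g<\frac78M\}$, the second condition follows from (8). Elsewhere $Du=0$ and $L\Phi(g)\le0$, because (8) gives $Lg=0$ wherever $\frac78M\le g<M$. Hence $\Phi(g)$ is the required function. ∎

**Theorem 2.** *Let $T=1$, and let $U$ be a function of one trajectory that is unbiased on $V_\delta$ for a linear functional. Then for all $u\in\mathcal A$ and $K\ge0$,*

$$|\Lambda(u)|\le C\,\mathbf E\big(|U|\chi_{\{|U|>K\}}\big)\,\|u\|_B+CK\|u\|_H. \tag{9}$$

*Proof.* We may assume $\|u\|_B=1$. Let $g$ be given by Lemma 2. Fix once and for all two smooth functions on $[0,\infty)$:

- $\psi$, with values in $[0,1]$ and support in $[\frac12,2]$, such that $\sum_{k\ge0}\psi(2^{-k}s)=1$ for $s\ge1$;
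- $\rho$, vanishing on $[4,\infty)$, with $\rho''>0$ on $[0,4)$ and $\rho(2)\ge1$.

In particular $\rho>0$ and $\rho'<0$ on $[0,4)$. For $0<\eta\le1$ and $0<\varepsilon\le\frac12$ put

$$s_k=2^{-k}g,\qquad\rho_k=\rho(s_k)+\eta,\qquad\theta_k=\arcsin\frac{\varepsilon u\,\psi(s_k)}{\rho_k^2},\qquad Z_k=Z(2\log\rho_k+i\theta_k).$$

The first three functions belong to $\mathcal A$. All sums below run over the finitely many $k\ge0$ with $\psi(s_k)\not\equiv0$. Since $\operatorname{Im}(\rho_k^2e^{i\theta_k})=\varepsilon u\psi(s_k)$, Lemma 1 gives

$$\varepsilon\Lambda(u)=\sum_k\mathbf E\big[U\operatorname{Im}Z_k\big]. \tag{10}$$

Let $I_k$ be the indicator of $\{\frac12\le s_k\le2\}$. Uniformly in $\eta$,

$$|\theta_k|\le C\varepsilon|u|I_k,\qquad|D\theta_k|\le C\varepsilon(|Du|+|Ds_k|)I_k,\qquad|D\log\rho_k|\,I_k\le C|Ds_k|. \tag{11}$$

*Step 1: each $Z_k$ is bounded by an absolute constant.* By (3),

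$$|Z_k|=\rho_k(X_0)\rho_k(X_1)\exp\Big\{-\int_0^1\Big(\frac{L\rho_k}{\rho_k}-\frac18|D\theta_k|^2\Big)(X_t)\,dt\Big\}. \tag{12}$$

The chain rule and (6) give

$$L\rho_k\ge\kappa s_k|\rho'(s_k)|\,|Du|^2+\tfrac12\rho''(s_k)|Ds_k|^2-s_k|\rho'(s_k)|\beta(g).$$

The sum of the first two terms is at least $c(|Du|^2+|Ds_k|^2)I_k\rho_k$. The last term vanishes when $s_k\ge\frac72$, because $\beta(g)=0$ for $\frac72\le s_k\le4$ and $\rho'=0$ beyond $4$. When $s_k\le\frac72$, its absolute value is at most $C\rho_k$.

By (11), we can therefore fix an absolute $\varepsilon$ for which the integrand in (12) is at least $-C$. Then $|Z_k|\le C$.

*Step 2: only four indices contribute.* Let $\bar g=\max_{t\le1}g(X_t)$. If $\bar g<2^{k-1}$, then $\theta_k$ vanishes near the trajectory and $Z_k$ is real.

To treat the event $\{\bar g\ge2^{k+3}\}$, let $f=\rho_k^2f_*/\mu(\rho_k^2)$. Let $\varphi\ge0$ be a smooth function of $s_k$, equal to $0$ for $s_k\le5$ and to $1$ for $s_k\ge8$. Near the support of $\varphi$ we have $\rho_k=\eta$, and so $S_f=S_*$ there. Dynkin's formula under $\mathbf P_f$, stopped when $\varphi(X_t)$ first equals $1$, and stationarity give

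$$\mathbf E\big[Z(2\log\rho_k)\chi_{\{\bar g\ge2^{k+3}\}}\big]=\mu(\rho_k^2)\,\mathbf P_f(\bar g\ge2^{k+3})\le\eta^2\mu(\varphi+|L\varphi|).$$

By (11) and (12), the ratio $|Z_k|/Z(2\log\rho_k)$ has a bound independent of $\eta$. Hence $Z_k\chi_{\{\bar g\ge2^{k+3}\}}\to0$ in probability as $\eta\to0$. Step 1, dominated convergence and (10) now give

$$\varepsilon|\Lambda(u)|\le\mathbf E(|U|Y)+o(1),\qquad Y=\sum_k|\operatorname{Im}Z_k|\,\chi_{\{2^{k-1}\le\bar g<2^{k+3}\}}. \tag{13}$$

At most four terms of $Y$ are nonzero on any trajectory, so $Y\le C$.

*Step 3: the mean of $Y$.* By (4) and Step 1, $|\operatorname{Im}Z_k|\le C|\alpha_k|$, where

$$\alpha_k=\theta_k(X_0)+\frac12\int_0^1D\theta_k(X_t)\cdot dW_t-\frac12\int_0^1(D\theta_k\cdot D\log\rho_k)(X_t)\,dt .$$

Stationarity, the Cauchy–Schwarz inequality and (11) give

$$\mathbf E|\alpha_k|\le C\|\theta_k\|_H(1+\|g-1\|_H)\le C\|\theta_k\|_H.$$

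Since $I_k\le2^{1-k}g$, (11) also gives

$$|\theta_k|+|D\theta_k|\le C2^{-k}\big(g|u|+g|Du|+|Dg|\big).$$

Write $g=1+(g-1)$ and use $|u|\le1$, $[u]\le1$ and (6). We obtain $\|\theta_k\|_H\le C2^{-k}\|u\|_H$, and so $\mathbf EY\le C\|u\|_H$.

Finally, split the expectation in (13) according to whether $|U|>K$, and let $\eta\to0$. This gives (9). ∎

## 4 A universal class of unbiased estimators

Given Borel functions $R:\mathbb R^d\to\mathbb R^d$ and $N:\mathbb R^d\to\mathbb R$, put $b=N+R\cdot S_*$ and $r=\sigma^\top R$. The correspondence between $(N,R)$ and $(b,r)$ is bijective. We use the following condition.

$\mathcal I$. *The quantity*

$$\|(b,r)\|_{\mathcal I}=\mu(|b|)+\mathbf E\Big(\int_0^1|r(X_t)|^2dt\Big)^{1/2}$$

*is finite.*

Note that $\mu(|r|)\le\|(b,r)\|_{\mathcal I}$. Under $\mathcal I$, both integrals in (1) exist. For $f=vf_*\in\mathcal F$, with $W$ now the driving Wiener process under $\mathbf P_f$,

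$$\tilde\vartheta_T=\frac1T\int_0^T\Big(b+\frac12r\cdot D\log v\Big)(X_t)\,dt+\frac1T\int_0^Tr(X_t)\cdot dW_t. \tag{14}$$

By stationarity and the boundedness of (3), $\mathbf E_f(\int_0^T|r(X_t)|^2dt)^{1/2}$ is finite for every $T$. The Burkholder–Davis–Gundy inequality shows that the stochastic integral is a martingale with integrable supremum on bounded intervals. Therefore

$$\mathbf E_f\tilde\vartheta_T=\Pi_{b,r}(v),\qquad\text{where}\quad\Pi_{b,r}(v)=\mu\big(bv+\tfrac12r\cdot Dv\big). \tag{15}$$

By the ergodic theorem, $\tilde\vartheta_T$ also converges to this value almost surely.

**Lemma 3.** *Let $\Lambda'$ be a linear form on $\mathcal A$ that is continuous for $\|\cdot\|_H$ and satisfies $|\Lambda'(u)|\le\lambda\|u\|_B$, with $\lambda>0$. Then $\Lambda'=\Pi_{b,r}$ for a pair with $\|(b,r)\|_{\mathcal I}\le C\lambda$.*

*Proof.* Let $\mathcal L=L^2(\mu)\times L^2(\mu;\mathbb R^d)$. By the Riesz theorem, $\Lambda'=\Pi_{b_0,r_0}$ for some $(b_0,r_0)\in\mathcal L$. The pairs in $\mathcal L$ with $\Pi_{b,r}=0$ form the orthogonal complement $\mathcal N$ of $\{(v,\frac12Dv):v\in\mathcal A\}$. It suffices to show that the $\|\cdot\|_{\mathcal I}$-distance $d_0$ from $(b_0,r_0)$ to $\mathcal N$ is at most $C\lambda$.

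The Hahn–Banach theorem gives a linear form on $\mathcal L$ that is dominated by $\|\cdot\|_{\mathcal I}$, vanishes on $\mathcal N$, and equals $d_0$ at $(b_0,r_0)$. It is continuous for the Hilbert norm, so it is the scalar product with an element of $\mathcal N^\perp$. That is, for some $u\in H$,

$$\Pi_{b_0,r_0}(u)=d_0,\qquad|\Pi_{b,r}(u)|\le\|(b,r)\|_{\mathcal I}\quad\text{for all }(b,r)\in\mathcal L .$$

Taking $r=0$ shows that $|u|\le1$. Taking $b=0$ and $r=\varphi^2Du$, with $\varphi\in\mathcal A$, and using (2), we get

$$\tfrac12\mu(\varphi^2|Du|^2)\le\mathbf E\Big[\sup_{t\le1}|\varphi(X_t)|\Big(\int_0^1(\varphi^2|Du|^2)(X_t)\,dt\Big)^{1/2}\Big]\le C\|\varphi\|_H\,\mu(\varphi^2|Du|^2)^{1/2}.$$

Hence $\|u\|_B\le C$. It remains to find $u_j\in\mathcal A$ with $u_j\to u$ in $H$ and $\|u_j\|_B\le C$, since then $d_0=\lim\Lambda'(u_j)\le C\lambda$.

We have $\zeta_ju\to u$ in $H$ and $[\zeta_ju]\le[u]+\|D\zeta_j\|_\infty$. So it is enough to approximate a function $u$ of compact support. Choose one of the cut-offs, say $\zeta$, with $\zeta=1$ near that support and $|D\zeta|\le1$. For small $z\in\mathbb R^d$, the translates $f_*(\cdot+z)$ and $a(\cdot+z)$ are within a factor two of $f_*$ and $a$ on $\operatorname{supp}\zeta$. A change of variables gives

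$$\mu\big(|D(u(\cdot-z))|^2\varphi^2\big)\le4[u]^2\|\zeta\,\varphi(\cdot+z)\|_H^2\le C\|\varphi\|_H^2 .$$

By Jensen's inequality, mollifications of $u$ at small scales obey the same bound. They belong to $C_c^\infty$, are bounded by $1$, and converge to $u$ in $H$. ∎

We can now state the main result.

**Theorem 3.** *For a polynomial functional $\vartheta$, the following are equivalent.*

(i) *For some $T>0$ and $\delta>0$, some function $U$ of $X^T$ is unbiased for $\vartheta$ on $V_\delta$.*

(ii) *$\vartheta$ is linear, and for every $\epsilon>0$ there is $K_\epsilon<\infty$ such that*

$$|\Lambda(u)|\le\epsilon\|u\|_B+K_\epsilon\|u\|_H,\qquad u\in\mathcal A.$$

(iii) *There are $R,N$ satisfying $\mathcal I$ such that the estimator (1) is unbiased for $\vartheta$ on $\mathcal F$, for every $T>0$.*

*Moreover, given $T$ and $U$ as in (i), the functions in (iii) can be chosen so that, with an absolute constant $C$,*

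$$\mathbf E|\tilde\vartheta_T-\vartheta(f_*)|\le C\,\mathbf E|U-\vartheta(f_*)|. \tag{16}$$

*Proof.* Clearly (iii) implies (i). Theorems 1 and 2, with the time change, show that (i) implies (ii).

Assume (ii). The norm $\lambda$ of $\Lambda$ with respect to $\|\cdot\|_B$ is finite, and we may suppose it is positive. Apply the Hahn–Banach theorem to the form $(u,u)\mapsto\Lambda(u)$ on the diagonal of $\mathcal A\times\mathcal A$, with the seminorm $\epsilon\|u_1\|_B+K_\epsilon\|u_2\|_H$ and $\epsilon=2^{-j}\lambda$. This gives $\|\cdot\|_H$-continuous forms $\Lambda_j$, $j\ge1$, such that

$$|\Lambda(u)-\Lambda_j(u)|\le2^{-j}\lambda\|u\|_B .$$

Put $\Lambda_0=0$. By Lemma 3, $\Lambda_{j+1}-\Lambda_j=\Pi_{b_j,r_j}$ with $\|(b_j,r_j)\|_{\mathcal I}\le C2^{-j}\lambda$. The series $b=\sum b_j$ and $r=\sum r_j$ converge absolutely in $L^1(\mu)$, so $\Pi_{b,r}=\Lambda$. Minkowski's inequality gives $\|(b,r)\|_{\mathcal I}\le C\lambda$. By (15), this proves (iii).

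The time change preserves the form (1) and condition $\mathcal I$, so it suffices to prove (16) for $T=1$. Constants can be absorbed in $N$, so we may also assume $\vartheta(f_*)=0$. Theorem 2 with $K=0$ gives $\lambda\le C\mathbf E|U|$. By (14) and the Burkholder–Davis–Gundy inequality,

$$\mathbf E|\tilde\vartheta_1|\le C\|(b,r)\|_{\mathcal I}\le C\mathbf E|U|.\qquad ∎$$

The functions $R,N$ supplied by the theorem may depend on the centre $f_*$ of the vicinity, and (16) compares the errors at that centre.

## 5 Examples

We call a polynomial functional *estimable* if it satisfies the equivalent conditions of Theorem 3.

**Example 1.** Let $d=1$ and $\vartheta(f)=\langle\ell,f\rangle$, where $\ell$ is a distribution with compact support. *Then $\vartheta$ is estimable if and only if $\ell\in H^{-1}(\mathbb R)$.*

On a bounded interval, Sobolev's inequality bounds $\sup|\varphi|$ by a multiple of $\|\varphi\|_H$. Hence the norms $\|u\|_B$, $\|u\|_H$ and $\|u\|_{H^1}$ are equivalent for $u$ supported in that interval. Condition (ii) thus gives $f_*\ell\in H^{-1}$, and so $\ell\in H^{-1}$.

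Conversely, write $\ell=\ell_0+\ell_1'$ with compactly supported $\ell_0,\ell_1\in L^2$, and take

$$R=-2\ell_1/\sigma^2,\qquad N=\ell_0+\ell_1(\sigma^2)'/\sigma^2 .$$

Since $(\sigma^2f)'=2S_ff$, the mean of (1) is $\int(\ell_0f-\ell_1f')\,dy=\vartheta(f)$. Here the estimator does not involve $f_*$.

In particular $f(x)$ is estimable, as is well known, while $f'(x)$ has no integrable unbiased estimator.

**Example 2.** Let $d\ge1$ and $\vartheta(f)=\int f\,d\nu$, where $\nu$ is a signed Radon measure with $\int f_*\,d|\nu|<\infty$. Call a Borel set *polar* if it has zero capacity for $H^1(\mathbb R^d)$. *Then $\vartheta$ is estimable if and only if $|\nu|$ charges no polar set.*

Suppose $\vartheta$ is estimable, and let $\Sigma$ be a nonempty compact polar set. Take the equilibrium potential, for $1-\Delta$, of the $1/j$-neighbourhood of $\Sigma$, and mollify it at a scale below $1/j$. This gives smooth functions $e_j$ with

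$$0<e_j\le1,\qquad\Delta e_j\le e_j,\qquad e_j=1\text{ on }\Sigma,\qquad\|e_j\|_{H^1}\to0.$$

At distance greater than $2/j$ from $\Sigma$ we have $\Delta e_j=e_j$, so interior estimates give $e_j\to\chi_\Sigma$ pointwise. Multiplying $\Delta e_j\le e_j$ by $\varphi^2/e_j$ and integrating by parts, we find

$$\int|\nabla e_j|^2\varphi^2\,dy\le\int|\nabla\log e_j|^2\varphi^2\,dy\le\int(2\varphi^2+4|\nabla\varphi|^2)\,dy,\qquad\varphi\in C_c^\infty.$$

Fix $\zeta\in C_c^\infty$ equal to $1$ on $\Sigma$. The functions $\zeta e_j$ are bounded in $\|\cdot\|_B$ and tend to zero in $H$. By (ii),

$$\int_\Sigma f_*\,d\nu=\lim_j\Lambda(\zeta e_j)=0.$$

The Hahn decomposition and inner regularity now show that $|\nu|$ vanishes on every polar set.

The converse is essentially the Revuz correspondence, and it also follows from (ii). A Radon measure that charges no polar set is carried by an increasing union of compact sets $\Sigma_j$ on which it has finite energy (Fukushima, Oshima and Takeda, 2011, Theorem 2.2.4). This means that $\int_{\Sigma_j}|\varphi|\,d|\nu|\le K_j\|\varphi\|_{H^1}$ for $\varphi\in C_c^\infty$. Therefore

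$$|\Lambda(u)|\le\|u\|_\infty\int_{\mathbb R^d\setminus\Sigma_j}f_*\,d|\nu|+K_j'\|u\|_H,$$

and the integral tends to zero.

An affine subspace is polar exactly when its codimension is at least two. So $f(x)$ is estimable only for $d=1$: Rosenblatt's conclusion holds for diffusions in every higher dimension. More generally, the joint invariant density of $k$ coordinates, at a point where it is finite, is estimable exactly when $k=1$.

**Example 3.** Let $d=1$, let $F_f$ be the invariant distribution function, and let $\nu\ne0$ be a finite measure. Let $\bar F_T$ be any estimator of $F_f$ that is unbiased on $V_\delta$ and has finite risk

$$T\,\mathbf E_f\int(\bar F_T-F_f)^2\,d\nu$$

there. This is the risk used by Negri (2006). *It has no unbiased estimator based on $X^T$, however large $T$ is.*

Indeed, if $U$ were one, then $\int\bar F_T^2\,d\nu-U/T$ would be unbiased for $\int F_f^2\,d\nu$. This polynomial is strictly convex on some segment of $\mathcal F$, so it is not linear, contrary to Theorem 1. With two independent trajectories, $\frac T2\int(\bar F_T^{(1)}-\bar F_T^{(2)})^2\,d\nu$ is unbiased for the risk.

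**Example 4.** Kutoyants (2004) and Negri (2006) require $\mu(|r|^2)<\infty$. *Theorem 3 becomes false if this requirement is added to $\mathcal I$.*

Choose disjoint balls $O_k$ so far from the origin that $X$ visits $O_k$ during $[0,1]$ with probability at most $4^{-k}$. Using rapid oscillations, choose $u_k\in C_c^\infty(O_k)$ with $|u_k|\le1$ and $\mu(|Du_k|^2)=1$. Put $r=\sum_kk\,Du_k$.

The Cauchy–Schwarz inequality gives $\|(0,r)\|_{\mathcal I}\le\sum k2^{-k}$, so $\Pi_{0,r}$ defines an estimable functional. But $\Pi_{0,r}(u_k)=k/2$, whereas $\Pi_{b',r'}(u_k)$ is bounded in $k$ for every $b'\in L^1(\mu)$ and $r'\in L^2(\mu)$.
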